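\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Undecidability and PSPACE-completeness of optimal transport]{Undecidability and PSPACE-completeness of\\ optimal transport beyond discrete measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
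We determine the computational complexity of the classical two-marginal optimal transport problem when the marginals are not discrete but are specified by finitely many rational numbers. No algorithm can decide whether the optimal value is zero, even when both marginals are uniform on $[0,1]$ and the cost function is continuous and piece-wise affine. In fact, it is undecidable whether a given finite union of line segments in the unit square carries a doubly stochastic measure. We also prove the undecidability of comparing the $2$-Wasserstein distance between polyhedral measures on $\R^6$ with a given threshold, of the same question for the $1$-Wasserstein distance on $(\R^4,\|\cdot\|_1)$, and of first-order stochastic dominance on $\R^4$. Moreover, computing a prescribed number of digits of the optimal value is $\PSPACE$-complete. This holds for uniform marginals on $[0,1]$, and for the $2$-Wasserstein distance between piece-wise constant densities on $\R^3$. These results rule out exact algorithms for continuous transport problems, with any number of marginals. Unless $\mathsf{P}=\PSPACE$, they also rule out polynomial-time algorithms of high precision.
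\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we ask what an algorithm can find out about the optimal value
\begin{align}
\OT(\mu_1,\mu_2;f):=\inf_{\gamma\in\Gamma(\mu_1,\mu_2)}\bigg\{\int f(x_1,x_2)\,\gamma(\mathrm{d}x_1,\mathrm{d}x_2)\bigg\}
\tag{$\OT$}\label{eqn:ot}
\end{align}
when neither of the probability measures $\mu_1,\mu_2$ is discrete. Here $\Gamma(\mu_1,\mu_2)$ is the set of couplings, that is, of measures on the product space with marginals $\mu_1$ and $\mu_2$. The dimension is fixed throughout. The marginals and the cost function $f$ are written down explicitly, so that nothing is hidden from the algorithm.

If both marginals are discrete, then \eqref{eqn:ot} is a network flow problem and can be solved exactly in polynomial time. Altschuler and Boix-Adser\`a \cite{AB21,AB23} extended exact polynomial-time solvability to discrete Wasserstein barycenters in fixed dimension and to other structured multi-marginal problems. If only one of the two marginals is discrete, then the dual problem is still finite-dimensional. In this case, Agarwal, Raghvendra, Shirzadian, and Yao \cite{ARSY24} reach accuracy $\epsilon$ in fixed dimension with a running time that is logarithmic in $1/\epsilon$.

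Beyond these cases, general methods replace the marginal constraints with finitely many conditions, either by discretization or by moment relaxation \cite{ACEL21,DNP26,MN22}. Our starting point is the algorithm of Neufeld and Xiang \cite{NX22}. For any number of marginals, it returns a feasible coupling together with upper and lower bounds that differ by at most $\epsilon$. The relaxed problem can be solved with a number of oracle calls that is logarithmic in the inverse tolerance \cite[Section~2.4]{NX22}. However, the number of test functions grows like a power of $1/\epsilon$ \cite[Section~3.2]{NX22}, and the two bounds are only guaranteed to meet in the limit. This leaves two questions. Can a better method close the gap in finite time, at least for elementary data such as the piece-wise affine costs of \cite[Section~5.3]{NX22}? If not, can it at least run in time polynomial in $\log(1/\epsilon)$?

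The existing lower bounds do not answer these questions. Ta\c{s}kesen, Shafieezadeh-Abadeh, and Kuhn \cite{TSK23}, and the same authors with Natarajan \cite{TSKN23}, proved that optimal transport is $\#\mathsf{P}$-hard when the dimension is part of the input. The $\mathsf{NP}$-hardness of discrete barycenters \cite{AB22} also needs growing dimension. The query lower bounds of \cite{Aug26} concern costs that are available only through an oracle. The non-computability results of Lee, Boche, and Kutyniok \cite{LBK24} concern optimizers as functions of real data. We know of no earlier hardness or undecidability result for the value of the two-marginal problem \eqref{eqn:ot} with explicit rational data in fixed dimension.

We answer the first question in the negative, and the second in the negative unless $\mathsf{P}=\PSPACE$. Two uniform marginals on an interval suffice for both answers. Let us outline why. A two-marginal problem is a flow problem. As Goldschlager, Shaw, and Staples \cite{GSS82} showed, a flow can evaluate a Boolean circuit if its mass decreases geometrically from one layer to the next. On an interval, the contraction $x\mapsto x/K$ restores the \emph{density} of a flow that has lost mass. Thus finitely many line segments can encode infinitely many layers, one at each scale $K^{-t}$. Multiplication by $3/2$ or $3/4$ commutes with this contraction and acts within each scale as an irrational rotation. The flow is thereby forced to run a cellular automaton on the orbits of that rotation. The initial configurations are quasi-periodic and have no marked origin at which a computation could start. However, one of them has a unique center of symmetry, which the automaton can single out. Our contributions are the following.
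\begin{enumerate}[label=(\arabic*)]
\item We prove that it is undecidable whether \eqref{eqn:ot} has value zero, for uniform marginals on $[0,1]$ with a continuous piece-wise affine cost, and for piece-wise constant densities on $\R$ with a polynomial cost (Theorem~\ref{thm:line}).
\item We prove undecidability for fixed standard costs, namely for $W_2$ on $\R^6$ and for $W_1$ on $(\R^4,\|\cdot\|_1)$. The same holds for first-order stochastic dominance on $\R^4$ (Theorem~\ref{thm:metric}).
\item We show that computing the optimal value with high precision is $\PSPACE$-complete, both on the unit interval and for $W_2$ on $\R^3$ (Theorem~\ref{thm:pspace}). Under the exponential time hypothesis, a power of $1/\epsilon$ in the running time cannot be avoided (Corollary~\ref{cor:eth}).
\item As a tool, we show that continuous flow problems in $\R^k$ whose arcs are translations and reflections embed exactly into quadratic optimal transport in $\R^{k+2}$ (Proposition~\ref{prop:quadratic}).
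\end{enumerate}

Section~\ref{sec:results} states the main results. Section~\ref{sec:networks} introduces continuous networks and converts them into transport problems. Section~\ref{sec:machines} constructs networks that simulate computations. All proofs are collected in Section~\ref{sec:proofs}.

\section{Complexity of two-marginal optimal transport}\label{sec:results}

\subsection{Settings and notations}

We write $\lambda$ for the Lebesgue measure, $\lambda_V$ for its restriction to a set $V$, $|\mu|$ for the total mass of a measure $\mu$, and $\phi_\#\mu$ for the push-forward of $\mu$ under $\phi$. We use $\Gamma(\mu,\nu)$ for any two finite measures of equal mass. The norm $\|\cdot\|$ is Euclidean, and $W_p(\mu_1,\mu_2)^p:=\OT(\mu_1,\mu_2;\|x_1-x_2\|^p)$. We write $\mu_1\preceq\mu_2$ for first-order stochastic dominance on $\R^d$, which means that some coupling is concentrated on the set where $x_1\le x_2$ coordinate-wise. All marginals below have compact support and all costs are continuous, so every infimum over couplings is attained.

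\begin{definition}[Input data]
A polyhedral measure on $\R^d$ is a finite combination, with positive rational weights, of uniform distributions on simplices with rational vertices. The simplices may have any dimension. If all of them are $d$-dimensional, then the measure has a piece-wise constant density, and we call it a step measure. A continuous piece-wise affine (CPWA) function is given as a finite minimum of finite maxima of affine functions with rational coefficients. The size $L$ of an instance is the number of bits in its description.
\end{definition}

A decision problem is \emph{$\Pi_1$-complete} if its negative instances are recursively enumerable and the non-halting problem reduces to it by a computable map. Such a problem is undecidable.

\subsection{Exact computation}

Our first theorem concerns one-dimensional marginals.

\begin{theorem}[Undecidability on the line]\label{thm:line}
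Each of the following problems is $\Pi_1$-complete.
\begin{enumerate}[label=(\roman*)]
\item Given a CPWA function $f$ on $[0,1]^2$, decide whether $\OT(\lambda_{[0,1]},\lambda_{[0,1]};f)=0$.
\item Given a finite union $E\subset[0,1]^2$ of closed line segments with rational end points, decide whether some $\gamma\in\Gamma(\lambda_{[0,1]},\lambda_{[0,1]})$ satisfies $\gamma(E)=1$.
\item Given step probability measures $\mu_1,\mu_2$ on $\R$ and a polynomial $f$ with rational coefficients, decide whether $\OT(\mu_1,\mu_2;f)=0$.
\end{enumerate}
\end{theorem}

Problem (ii) is the classical question of doubly stochastic measures with prescribed support; see, e.g., \cite{SS78}. Strassen's theorem \cite{Str65} answers it by an infinite family of Hall-type inequalities. Theorem~\ref{thm:line} shows that no effective criterion can replace this family.

In the next theorem, the cost is fixed and only the marginals and the threshold vary.

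\begin{theorem}[Undecidability for standard costs]\label{thm:metric}
Each of the following problems is $\Pi_1$-complete, where $\mu_1,\mu_2$ are given polyhedral probability measures and $r$ is a given rational number.
\begin{enumerate}[label=(\roman*)]
\item On $\R^6$, decide whether $W_2(\mu_1,\mu_2)^2\le r$.
\item On $\R^4$, decide whether $\OT(\mu_1,\mu_2;\|x_1-x_2\|_1)\le r$.
\item On $\R^4$, decide whether $\mu_1\preceq\mu_2$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{ssec:proof-main}.

\begin{remark}[Certificates of optimality]
In the instances constructed for Theorem~\ref{thm:line}(i), we have $\min f=0$, so the lower bound $0$ is known from the start. What cannot be decided is whether this bound is exact. In particular, every sound and mechanically checkable class of finite certificates for the statement ``$\OT=0$'' misses some true instance, since otherwise both answers would be recursively enumerable. For example, our construction yields an explicit CPWA function whose optimal value is zero if and only if Zermelo--Fraenkel set theory is consistent.
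\end{remark}

\subsection{Computation with high precision}

We say that the high-precision problem for a class of instances is \emph{$\PSPACE$-complete} if both of the following hold. First, the optimal value can be approximated with additive error $\epsilon\in(0,1)$ in space polynomial in $L+\log(1/\epsilon)$. Second, for rational $r$ and $\epsilon>0$ given in binary, it is $\PSPACE$-hard under polynomial-time many-one reductions to distinguish optimal values at most $r$ from optimal values at least $r+\epsilon$.

\begin{theorem}[Complexity of high precision]\label{thm:pspace}
The high-precision problem is $\PSPACE$-complete for each of the following quantities:
\begin{enumerate}[label=(\roman*)]
\item $\OT(\lambda_{[0,1]},\lambda_{[0,1]};f)$, where $f$ is a $1$-Lipschitz CPWA function;
\item $W_2(\mu_1,\mu_2)^2$, where $\mu_1,\mu_2$ are step probability measures on $\R^3$;
\item $W_p(\mu_1,\mu_2)^p$, where $p\ge1$ is any fixed integer and $\mu_1,\mu_2$ are polyhedral probability measures on $\R^4$.
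\end{enumerate}
\end{theorem}

Thus, in each of these cases, an algorithm with running time polynomial in $L+\log(1/\epsilon)$ exists if and only if $\mathsf{P}=\PSPACE$. For a quantitative version, we use the exponential time hypothesis in its equivalent form from \cite{IPZ01}: for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

\begin{corollary}\label{cor:eth}
Under the exponential time hypothesis, there is $c>0$ such that no algorithm approximates the value in Theorem~\ref{thm:pspace}(i) with additive error $\epsilon$ in time $L^{O(1)}\epsilon^{-c}$.
\end{corollary}

The proofs are given in Section~\ref{ssec:proof-main}.

\begin{remark}[Scope of the results]
The lower bounds extend to any number $N\ge2$ of marginals, since the cost may ignore all but two of them. Hence the power-law dependence on $1/\epsilon$ in \cite{NX22} is necessary under the hypothesis of Corollary~\ref{cor:eth}, although we do not determine the best exponent. Our bounds are worst-case statements about families of instances, and they do not exclude fast convergence on an individual instance. The marginals constructed for Theorem~\ref{thm:metric} are singular. We leave open the complexity of $W_2$ in the plane, and its exact decidability in dimensions two to five or for absolutely continuous marginals.
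\end{remark}

\section{Continuous networks and their realization as transport problems}\label{sec:networks}

\subsection{Continuous networks}

All our reductions pass through the following flow problem.

\begin{definition}[Network and drainage]
A network $\CN$ in $\R^k$ consists of non-zero step measures $\alpha$ (the supply) and $\ell$ (the leak capacity), and of finitely many arcs $e$. Each arc has a step measure $m_e$ (its capacity) and an invertible rational affine map $\phi_e:\R^k\to\R^k$. A drainage is a family of measures $(\xi_e)$ such that $0\le\xi_e\le m_e$ for all $e$ and
\begin{align}
0\le\zeta\le\ell,\qquad\text{where}\quad\zeta:=\alpha+\sum_e(\phi_e)_\#\xi_e-\sum_e\xi_e.
\label{eqn:drainage}
\end{align}
We call $\CN$ drainable if it has a drainage, and we set $H:=|\alpha|+|\ell|+6\sum_e|m_e|$.

The network is called rigid if every $\phi_e$ is a translation or an orthogonal reflection in an affine hyperplane. It is called integral if $k=1$, every $\phi_e$ is a translation by an integer, and each of $\alpha,\ell,m_e$ has a constant integer density between any two consecutive integers.
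\end{definition}

In words, arc $e$ moves the mass $\xi_e$ from $x$ to $\phi_e(x)$, and mass that is not passed on has to leak out. The simplest obstruction is a set from which mass cannot escape.

\begin{lemma}[Traps]\label{lem:trap}
Let $V$ be a Borel set with $\alpha(V)>\ell(V)$. Suppose that, for every arc $e$, we have $\phi_e(x)\in V$ for $m_e$-almost every $x\in V$. Then $\CN$ is not drainable.
\end{lemma}

\subsection{Realization as transport problems}

The next two propositions express drainability through the problems of Section~\ref{sec:results}.

\begin{proposition}[Networks on the line]\label{prop:line}
From a network $\CN$ in $\R$, one can compute each of the following.
\begin{enumerate}[label=(\roman*)]
\item A finite union $E\subset[0,1]^2$ of rational segments, and its distance function $f$ in the maximum norm as a CPWA function, such that $\OT(\lambda_{[0,1]},\lambda_{[0,1]};f)=0$ if and only if $\CN$ is drainable. If $\CN$ is integral, then the computation takes polynomial time, and the value is at least $1/(16H^3)$ when $\CN$ is not drainable.
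\item Step probability measures $\mu_1,\mu_2$ on $\R$ and a rational polynomial $f\ge0$ such that $\OT(\mu_1,\mu_2;f)=0$ if and only if $\CN$ is drainable.
\item Polyhedral probability measures $\mu_1,\mu_2$ on $\R^4$ such that $\mu_1\preceq\mu_2$ if and only if $\CN$ is drainable.
\end{enumerate}
\end{proposition}

\begin{proposition}[Rigid networks and the quadratic cost]\label{prop:quadratic}
From a rigid network $\CN$ in $\R^k$, one can compute polyhedral probability measures $\mu_1,\mu_2$ on $\R^{k+2}$ and a rational number $r$ such that $W_2(\mu_1,\mu_2)^2\ge r$, with equality if and only if $\CN$ is drainable.

If $\CN$ is integral, then the computation takes polynomial time, and $\mu_1,\mu_2$ are mixtures of uniform distributions on segments that are graphs over the first coordinate. In this case, $W_2(\mu_1,\mu_2)^2\ge r+1/(32H^3)$ when $\CN$ is not drainable.
\end{proposition}

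Section~\ref{ssec:proof-networks} contains the proofs of the results in this section.

\section{Explicit construction of networks that simulate computations}\label{sec:machines}

To describe a network, we use finitely many \emph{sites}. These are copies of a fixed box, translated so that they are pair-wise disjoint. Measures and maps are specified in the local coordinates of the sites. The proofs for this section are in Section~\ref{ssec:proof-machines}.

\subsection{Turing machines in dimension one}\label{ssec:turing}

A \emph{cellular automaton} consists of a finite alphabet $\Sigma$ and a rule $F:\Sigma^3\to\Sigma$. In each time step it replaces a configuration $(a_i)_{i\in\Z}$ with $(F(a_{i-1},a_i,a_{i+1}))_{i\in\Z}$. A \emph{center} of a word $(w_i)_{i\in\Z}$ is an integer $i$ such that $w_{i-s}=w_{i+s}$ for all $s$.

\begin{lemma}[Computing without a marked origin]\label{lem:ca}
From a Turing machine $\CM$, one can compute a cellular automaton $(\Sigma,F)$ with a distinguished set of alarm symbols and the following properties. Every symbol $a$ contains a letter $\rho_a\in\{\frac32,\frac34\}$, and the letter of a cell never changes. For each letter there is an initial symbol containing it, which is not an alarm. If the automaton starts from the initial symbols of a word $w\in\{\frac32,\frac34\}^{\Z}$, then:
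\begin{enumerate}[label=(\roman*)]
\item if $\CM$ does not halt on the empty input, no alarm ever appears;
\item if $\CM$ halts on the empty input and $0$ is the unique center of $w$, an alarm appears.
\end{enumerate}
\end{lemma}

\begin{definition}[The network of an automaton]\label{def:ca-network}
Let $(\Sigma,F)$ be as in Lemma~\ref{lem:ca}, and set $M:=3|\Sigma|^2$ and $K:=2M$. There is a site $[0,3]$ for each symbol $a\in\Sigma$ and for each triple $\tau=(a,b,c)\in\Sigma^3$. For each triple, set $S_\tau:=\rho_a^{-1}+1+\rho_b$ and introduce the following.
\begin{enumerate}[label=(\alph*)]
\item Three input arcs, each with capacity $\lambda_{[0,2]}$, lead from the sites $a,b,c$ to the site $\tau$. Their maps are $x\mapsto\rho_ax$, $x\mapsto x$, and $x\mapsto x/\rho_b$, respectively.
\item The site $\tau$ has leak capacity $(S_\tau-\frac12)\lambda_{[0,3]}$.
\item Unless $F(\tau)$ is an alarm, an output arc with capacity $\frac12\lambda_{[0,2]}$ and map $x\mapsto x/K$ leads from the site $\tau$ to the site $F(\tau)$.
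\end{enumerate}
The supply is $M\lambda_{[1,4/3]}$ at the initial symbol of $\frac32$ and $M\lambda_{[4/3,2]}$ at the initial symbol of $\frac34$. There are no other arcs, leaks, or supplies.
\end{definition}

Exactly $M$ arcs leave each symbol site, so an incoming density $M$ saturates all of them. A triple site acts as a conjunction: the leak can absorb any two saturated inputs, but not all three. The remaining density $\frac12$ is compressed by the output arc to $K/2=M$, and the process repeats at the next scale.

\begin{proposition}\label{prop:turing}
The network in Definition~\ref{def:ca-network} is drainable if and only if $\CM$ does not halt on the empty input.
\end{proposition}

\begin{remark}[Comparison with earlier simulations]
Piece-wise affine maps of the plane can simulate Turing machines by storing the tape in the digits of one point; see Moore \cite{Moo90} and Koiran, Cosnard, and Garzon \cite{KCG94}. Our construction instead stores different tape cells at different points and lets them interact through shared capacities. This is why one dimension suffices. The logic gates follow the idea of \cite{GSS82}. Lemma~\ref{lem:ca} combines two familiar devices from the theory of cellular automata, namely palindrome recognition \cite{Col69} and competing computation zones \cite{BDPST15}.
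\end{remark}

\subsection{Counter machines and rigid networks}

Proposition~\ref{prop:quadratic} does not allow contractions, so the quadratic cost needs a different simulation. We store each counter of a two-counter machine as an angle.

\begin{proposition}\label{prop:counter}
From a Turing machine $\CM$, one can compute a rigid network in $\R^4$ that is drainable if and only if $\CM$ does not halt on the empty input.
\end{proposition}

For the high-precision problem, we use \emph{bounded one-counter automata}. Such an automaton has finitely many locations, a counter with values in $\{0,\ldots,b\}$, and finitely many transitions. A transition leads from one location to another and adds a fixed integer to the counter. It is allowed when the counter lies in a given interval and the result lies in $\{0,\ldots,b\}$. All numbers are given in binary. Fearnley and Jurdzi\'nski \cite{FJ15} proved that it is $\PSPACE$-complete to decide whether a given target configuration is reachable from a given initial configuration.

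\begin{proposition}\label{prop:boca}
From an instance of this reachability problem with $m$ transitions, one can compute in polynomial time an integral network with $H\le2+6m(b+1)$ that is drainable if and only if the target is reachable.
\end{proposition}

\section{Proofs of theoretical results}\label{sec:proofs}

\subsection{Proofs of results in Section~\ref{sec:results}}\label{ssec:proof-main}

We first establish the upper bound. It uses two results of Fenner, Gurjar, and Thierauf \cite[Corollary~3.3 and Lemma~3.7]{FGT16} on the complete bipartite graph $K_{n,n}$.
\begin{enumerate}[label=(M\arabic*)]
\item For any edge weights, every perfect matching contained in the union of the minimum-weight perfect matchings has minimum weight.
\item There is a family of $2^{O(\log^2n)}$ weight functions, with non-negative integer values of $O(\log^2n)$ bits, which is computable in space polylogarithmic in $n$ and has the following property. Every subgraph with a perfect matching has a unique minimum-weight perfect matching for at least one member of the family.
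\end{enumerate}

\begin{lemma}\label{lem:upper}
For polyhedral probability measures and each cost in Theorem~\ref{thm:pspace}, the optimal value can be approximated with additive error $\epsilon$ in space polynomial in $L+\log(1/\epsilon)$. For the other costs in Section~\ref{sec:results}, some algorithm approximates it with any prescribed error.
\end{lemma}

\begin{proof}
A polyhedral probability measure on $\R^d$ can be sampled from $d+1$ independent uniform variables. The first selects a simplex. The spacings of the appropriate number of the others give the barycentric coordinates. Truncating each variable to $q$ bits changes the selected simplex with probability at most $L2^{-q}$, and otherwise moves the sample by at most $2^{O(L)-q}$. The costs in Theorem~\ref{thm:pspace} are $2^{O(L)}$-Lipschitz on the relevant sets. Hence, for a suitable $q=O(L+\log(1/\epsilon))$, the truncation changes the optimal value by at most $\epsilon/2$.

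Each truncated marginal consists of $n=2^{(d+1)q}$ atoms of mass $1/n$, counted with multiplicity. By Birkhoff's theorem, the new value is $1/n$ times the minimum cost of a perfect matching in $K_{n,n}$. Replace each edge cost with a multiple of $\epsilon/2$ within distance $\epsilon/2$, and then shift and rescale. It remains to find the minimum cost $C^\star$ of a perfect matching for non-negative integer costs $C_{ab}$ that are computable in polynomial time from the indices $a,b$. With a computable Lipschitz bound in place of $2^{O(L)}$, the same reduction to a finite problem proves the second assertion.

We now use the determinant method of \cite{MVV87}. Let $G$ be an integer larger than $n$ times every weight in (M2). For each weight function $w$ in that family, put
\[
\Delta_w:=\det\big(2^{GC_{ab}+w_{ab}}\big)_{a,b}.
\]
Every term of $\Delta_w$ is divisible by $2^{GC^\star}$. Apply (M2) to the union of the minimum-cost matchings. By (M1), for some $w$ the determinant has a unique term with the smallest exponent, and this exponent is less than $G(C^\star+1)$. Therefore
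\[
C^\star=\min_{w:\,\Delta_w\neq0}\big\lfloor v_2(\Delta_w)/G\big\rfloor,
\]
where $v_2$ is the $2$-adic valuation. Each matrix has exponentially many bits, and each bit is computable in polynomial space. Integer determinants are computable in space polylogarithmic in the bit size of the matrix \cite{Ber84,Bor77}. Recomputing the input bits on demand, we obtain $C^\star$ in polynomial space.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:line} and~\ref{thm:metric}]
A non-empty compact set carries a coupling if and only if its distance function has optimal value $0$. Moreover, on $\R^4$ we have $\|x_1-x_2\|_1\ge\langle\mathbf 1,x_2-x_1\rangle$, where $\mathbf 1=(1,1,1,1)$, with equality exactly when $x_1\le x_2$. Hence
\begin{align}
\mu_1\preceq\mu_2\quad\Longleftrightarrow\quad\OT(\mu_1,\mu_2;\|x_1-x_2\|_1)\le\int\langle\mathbf 1,x\rangle\,(\mu_2-\mu_1)(\mathrm{d}x),
\label{eqn:order}
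\end{align}
and the last integral is a computable rational number. Lemma~\ref{lem:upper} now shows that the negative instances of all six problems are recursively enumerable.

Propositions~\ref{prop:turing} and~\ref{prop:line} reduce the non-halting problem to the three problems in Theorem~\ref{thm:line} and to Theorem~\ref{thm:metric}(iii). By \eqref{eqn:order}, it also reduces to Theorem~\ref{thm:metric}(ii). Finally, Propositions~\ref{prop:counter} and~\ref{prop:quadratic}, with $k=4$, reduce it to Theorem~\ref{thm:metric}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
By Lemma~\ref{lem:upper}, only hardness remains. Take the network from Proposition~\ref{prop:boca}, for which $H$ has polynomially many bits. Proposition~\ref{prop:line}(i) proves (i).

Proposition~\ref{prop:quadratic} gives measures $\mu_1,\mu_2$ on $\R^3$ with gap $g:=1/(32H^3)$. Let $D$ bound the diameter of the union of their supports. Convolve both measures with the uniform distribution on $\{0\}\times[0,\delta]^2$. Every segment becomes a three-dimensional parallelepiped, so the results are step measures. The convolution changes $W_2$ by at most $4\delta$, and hence $W_2^2$ by at most $4\delta(2D+4\delta)$. This is less than $g/3$ for some $\delta$ with polynomially many bits, which proves (ii).

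For (iii), consider $\mu_1\otimes\delta_0$ and $\mu_2\otimes\delta_J$ on $\R^4$, where $J\ge D$ is an integer. Taylor's theorem, applied to $t\mapsto(J^2+t)^{p/2}$ on $[0,D^2]$, gives
\[
\Big|W_p(\mu_1\otimes\delta_0,\mu_2\otimes\delta_J)^p-J^p-\tfrac p2J^{p-2}W_2(\mu_1,\mu_2)^2\Big|\le C_pJ^{p-4}D^4,
\]
where $C_p$ depends only on $p$. For some $J$ with polynomially many bits, the right-hand side is less than one third of $\frac p2J^{p-2}g$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eth}]
The textbook reduction, recalled in \cite[Appendix~A]{FJ15}, turns a 3-CNF formula with $m$ clauses into a subset sum instance with $O(m)$ positive integers of $O(m)$ digits. An automaton that either adds or skips each number in turn converts this into a reachability instance with $O(m)$ transitions and $b=2^{O(m)}$. Thus $H=2^{O(m)}$. By Propositions~\ref{prop:boca} and~\ref{prop:line}(i), an approximation with error $\epsilon=1/(48H^3)$ decides satisfiability. A running time of $L^{O(1)}\epsilon^{-c}$ would therefore give $m^{O(1)}2^{O(cm)}$, which contradicts the hypothesis when $c$ is small.
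\end{proof}

\subsection{Proofs of results in Section~\ref{sec:networks}}\label{ssec:proof-networks}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
For any drainage, the assumption gives $\xi_e(\phi_e^{-1}(V))\ge\xi_e(V)$ for all $e$. Hence $\zeta(V)\ge\alpha(V)>\ell(V)$, contradicting \eqref{eqn:drainage}.
\end{proof}

Both propositions use a bipartite form of the network, modeled on the classical conversion of capacitated flows into transportation problems \cite{FF62}. Let $B$ be a box containing the supports of $\alpha$, $\ell$, and all $m_e$ and $(\phi_e)_\#m_e$. Let $h$ be a translation by an integer vector with $h(B)\cap B=\emptyset$, and set $\Lambda:=\sum_e(\phi_e)_\#m_e$. Let $(c_j,\psi_j)_{j=1}^n$ list the following pairs, where the first two occur once for each arc:
\begin{align}
(m_e,\phi_e),\qquad\big((h\circ\phi_e)_\#m_e,\;h\circ\phi_e^{-1}\circ h^{-1}\big),\qquad(\ell,h),\qquad(\Lambda,\mathrm{id}),\qquad(h_\#\Lambda,\mathrm{id}).
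\label{eqn:links}
\end{align}
Thus the leaks feed a reversed copy of the network in $h(B)$. If $\CN$ is rigid, then every $\psi_j$ is a translation or a reflection.

On the labeled space $\{0,\ldots,n\}\times\R^k$, define
\begin{align*}
\bar\mu&:=\delta_0\otimes\sigma+\sum_{j=1}^n\delta_j\otimes(\psi_j)_\#c_j,&\sigma&:=\Lambda+\alpha+h_\#\Lambda,\\
\bar\nu&:=\delta_0\otimes\sigma'+\sum_{j=1}^n\delta_j\otimes c_j,&\sigma'&:=\Lambda+h_\#(\Lambda+\alpha).
\end{align*}
Both $\bar\mu$ and $\bar\nu$ have mass $H$. Let $\CA$ be the set of all pairs of one of the three types
\begin{align}
\big((0,y),(j,y)\big),\qquad\big((j,\psi_j(y)),(j,y)\big),\qquad\big((j,y),(0,y)\big),\qquad 1\le j\le n,\ y\in\R^k.
\label{eqn:admissible}
\end{align}
If $\CN$ is integral, a \emph{cell} is a set $\{j\}\times(z,z+1)$ with $z\in\Z$. We call a product of two cells \emph{forbidden} if it does not meet $\CA$.

\begin{lemma}[Bipartite form]\label{lem:bipartite}
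The network $\CN$ is drainable if and only if some $\gamma\in\Gamma(\bar\mu,\bar\nu)$ is concentrated on $\CA$. If $\CN$ is integral and not drainable, then every $\gamma\in\Gamma(\bar\mu,\bar\nu)$ gives mass at least $1$ to the union of the forbidden products.
\end{lemma}

\begin{proof}
Let $\gamma\in\Gamma(\bar\mu,\bar\nu)$ be concentrated on $\CA$. Let $\eta_j$ be its part on the pairs of the first type with index $j$, viewed as a measure in $y$. The marginal constraints at label $j$ force the parts of the second and third types to be $c_j-\eta_j$ and $(\psi_j)_\#\eta_j$. Taking the constraints at label $0$ into account, such a coupling exists if and only if there are measures with
\begin{align}
0\le\eta_j\le c_j,\qquad\sum_j\eta_j=\sigma,\qquad\sum_j(\psi_j)_\#\eta_j=\sigma'.
\label{eqn:eta}
\end{align}

Given a drainage, put $\iota:=\Lambda-\sum_e(\phi_e)_\#\xi_e$. Then $0\le\iota\le\Lambda$, and
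\begin{align}
\sum_e\xi_e+\zeta+\iota=\Lambda+\alpha,\qquad\sum_e(\phi_e)_\#\xi_e+\iota=\Lambda.
\label{eqn:balance}
\end{align}
Hence the measures $\xi_e$, $(h\circ\phi_e)_\#\xi_e$, $\zeta$, $\iota$, $h_\#\iota$, taken in the order of \eqref{eqn:links}, solve \eqref{eqn:eta}. Conversely, given a solution of \eqref{eqn:eta}, let $\xi_e,\zeta,\iota$ be its components for the first, third, and fourth entries of \eqref{eqn:links}. Restricting the two equations in \eqref{eqn:eta} to $B$ gives \eqref{eqn:balance}. Subtracting one from the other gives \eqref{eqn:drainage}.

Now let $\CN$ be integral. Then $\bar\mu$ and $\bar\nu$ have constant integer densities on cells. Consider the finite transportation problem between the cell masses, with cost $1$ on forbidden products and $0$ elsewhere. Its value is an integer, because the data are integers. A product that is not forbidden has its entire diagonal in $\CA$. If the value is $0$, then spreading an optimal solution uniformly over these diagonals gives a coupling concentrated on $\CA$. Thus the value is at least $1$ when $\CN$ is not drainable.
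\end{proof}

In the next two proofs, we choose maps $\Phi,\Psi$ on the labeled space and set
\begin{align}
\mu_1:=H^{-1}\Phi_\#\bar\mu,\qquad\mu_2:=H^{-1}\Psi_\#\bar\nu.
\label{eqn:push}
\end{align}
By disintegration, the couplings of $\mu_1$ and $\mu_2$ are exactly the measures $H^{-1}(\Phi\times\Psi)_\#\gamma$ with $\gamma\in\Gamma(\bar\mu,\bar\nu)$. We only need to consider points $(i,x)$ and $(j,y)$ in the supports of $\bar\mu$ and $\bar\nu$, respectively.

\begin{proof}[Proof of Proposition~\ref{prop:line}]
To prove (i), split $\bar\mu$ into finitely many disjoint labeled open intervals on which its density is constant and positive. In the integral case, choose integer end points. Let $\Phi$ map these intervals affinely onto consecutive subintervals of $[0,1]$, each of length equal to its mass divided by $H$. Define $\Psi$ from $\bar\nu$ in the same way. Then $\mu_1=\mu_2=\lambda_{[0,1]}$.

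Let $E$ be the closure of $(\Phi\times\Psi)(\CA)$. It is a finite union of rational segments. Taking the closure adds only finitely many points, which no coupling charges. By Lemma~\ref{lem:bipartite}, $E$ carries a coupling if and only if $\CN$ is drainable. The maximum-norm distance to a rational segment is the maximum of six rational affine functions, two for each coordinate direction and two for the normal direction. Hence $f$ is a CPWA function, and it is $1$-Lipschitz.

If $\CN$ is integral, then the construction involves polynomially many intervals and takes polynomial time. A forbidden product of cells of positive mass is mapped onto an open rectangle that is disjoint from $E$ and has corners in $H^{-1}\Z^2$. On this rectangle,
\[
f(x_1,x_2)\ge\min\big\{\dist(x_1,H^{-1}\Z),\,\dist(x_2,H^{-1}\Z)\big\}.
\]
Under any coupling, the right-hand side is less than $1/(8H^2)$ with probability at most $1/(2H)$. If $\CN$ is not drainable, then these rectangles have probability at least $1/H$. The expected cost is therefore at least $\frac1{2H}\cdot\frac1{8H^2}$.

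For (ii) and (iii), choose an integer $R\ge1$ such that the supports of $\bar\mu$ and $\bar\nu$ lie in $\{0,\ldots,n\}\times[-R,R]$.

To prove (ii), write $\CA$ as a union of $3n$ lines $y=g_{ij}(x)$, one for each pair of labels $(i,j)$ occurring in \eqref{eqn:admissible}. Every $g_{ij}$ is an invertible affine function. Choose an integer $M_1$ such that $|g_{ij}(t)|>R$ whenever $|t|\ge M_1-R$. Then choose an integer $M_2$ such that $M_2>R+|g_{ij}(t)|$ whenever $|t|\le nM_1+R$. Set
\[
\Phi(i,x):=iM_1+x,\qquad\Psi(j,y):=jM_2+y,\qquad f(x_1,x_2):=\prod_{(i,j)}\big(x_2-jM_2-g_{ij}(x_1-iM_1)\big)^2.
\]
The factor $(i,j)$ vanishes at $(\Phi(i',x),\Psi(j',y))$ exactly when
\[
(j'-j)M_2+y=g_{ij}\big((i'-i)M_1+x\big).
\]
The choice of $M_2$ forces $j'=j$, and the choice of $M_1$ then forces $i'=i$. Thus $f\circ(\Phi\times\Psi)$ vanishes exactly on $\CA$, and Lemma~\ref{lem:bipartite} applies.

To prove (iii), put $M:=3R$ and $M':=(n+1)M$. For $j\ge1$, define
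\begin{align*}
\Phi(0,x)&:=(x,\,-x,\,-M',\,-M'),\\
\Phi(j,x)&:=\big(x-M,\,-x-M,\;jM+\psi_j^{-1}(x),\,-jM-\psi_j^{-1}(x)\big),\\
\Psi(0,y)&:=(y-M,\,-y-M,\;M',\;M'),\\
\Psi(j,y)&:=(y,\,-y,\;jM+y,\,-jM-y).
\end{align*}
Note that $|\psi_j^{-1}(x)|\le R$ when $(j,x)$ is in the support of $\bar\mu$. We determine when $\Phi(i,x)\le\Psi(j,y)$.
\begin{itemize}
\item If $i=j=0$, it fails, as one sees by adding the first two coordinates.
\item If exactly one label is $0$, the last two inequalities always hold. The first two say that $x=y$.
\item If $i,j\ge1$, the first two inequalities always hold. The last two say that $iM+\psi_i^{-1}(x)=jM+y$, that is, $i=j$ and $x=\psi_j(y)$.
\end{itemize}
So the inequality holds exactly on $\CA$, and Lemma~\ref{lem:bipartite} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
\emph{Step 1: a factorization.} Let $K\ge1$. For each $j$, there are rational affine functions $p_j,p_j',q_j,q_j'$ on $\R^k$ such that
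\begin{align}
\tfrac12\|x-\psi_j(y)\|^2=\tfrac12\|x-y\|^2+p_j(x)q_j(y)+p_j'(x)q_j'(y)-2K^2.
\label{eqn:factor}
\end{align}
Indeed, for a translation $\psi_j(y)=y+b$, take
\[
p_j(x)=K-\frac{\langle b,x\rangle}{K},\qquad q_j=p_j'=K,\qquad q_j'(y)=K+\frac{\langle b,y\rangle+\frac12\|b\|^2}{K}.
\]
A reflection has the form $\psi_j(y)=y-2g(y)a/\|a\|^2$ with $g(y)=\langle a,y\rangle-c$ and rational $a,c$. It satisfies $\|x-\psi_j(y)\|^2=\|x-y\|^2+4g(x)g(y)/\|a\|^2$, so we take
\[
p_j=K+g,\qquad q_j=K+g/\|a\|^2,\qquad p_j'=K-g,\qquad q_j'=K-g/\|a\|^2.
\]
We can compute an integer $C\ge1$, independent of $K$, such that all these functions differ from $K$ by at most $C$ on the supports. Fix $K:=7n^2C$.

\emph{Step 2: the embedding.} For $j\ge1$, define
\begin{align*}
\Phi(0,x)&:=(x,0,0),&\Phi(j,x)&:=\big(x,\;jp_j(x),\;p_j'(x)/j\big),\\
\Psi(0,y)&:=(y,0,0),&\Psi(j,y)&:=\big(y,\,-q_j(y)/j,\,-jq_j'(y)\big),\\
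u(0,x)&:=\tfrac12\|x\|^2+K^2,&u(j,x)&:=\tfrac12\|x\|^2-K^2.
\end{align*}
On each label, $\Phi$ and $\Psi$ are injective rational affine maps into $\R^{k+2}$. Hence the measures \eqref{eqn:push} are polyhedral. Consider the function
\[
s:=u(i,x)+u(j,y)-\langle\Phi(i,x),\Psi(j,y)\rangle.
\]
If $i=j=0$, then $s\ge2K^2\ge1$. If exactly one label is $0$, then $s=\frac12\|x-y\|^2$. If $i,j\ge1$, then
\[
s=\tfrac12\|x-y\|^2+\tfrac ij\,p_i(x)q_j(y)+\tfrac ji\,p_i'(x)q_j'(y)-2K^2.
\]
For $i=j$, this equals $\frac12\|x-\psi_j(y)\|^2$ by \eqref{eqn:factor}. For $i\ne j$, we have $\frac ij+\frac ji\ge2+n^{-2}$, and therefore
\[
s\ge(2+n^{-2})(K-C)^2-2K^2\ge K^2n^{-2}-6KC=KC\ge1.
\]
In summary, $s\ge0$, and $s$ vanishes exactly on $\CA$.

\emph{Step 3: the value.} Expanding $\|\Phi-\Psi\|^2$ gives
\[
W_2(\mu_1,\mu_2)^2=r+\frac2H\min_{\gamma\in\Gamma(\bar\mu,\bar\nu)}\int s\,\mathrm{d}\gamma,
\]
where
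\[
r:=\frac1H\int\big(\|\Phi\|^2-2u\big)\,\mathrm{d}\bar\mu+\frac1H\int\big(\|\Psi\|^2-2u\big)\,\mathrm{d}\bar\nu
\]
is a computable rational number. The first assertion follows from Lemma~\ref{lem:bipartite}.

If $\CN$ is integral, then all these numbers are computable in polynomial time. On a forbidden product, either $s\ge1$, or $s=\frac12(x-y')^2$ for a point $y'$ that lies in a different unit interval than $x$. In both cases $s\ge\frac12\dist(x,\Z)^2$. The set where $\dist(x,\Z)<1/(4H)$ has $\bar\mu$-mass $\frac12$. If $\CN$ is not drainable, Lemma~\ref{lem:bipartite} thus gives $\int s\,\mathrm{d}\gamma\ge\frac12\cdot\frac1{32H^2}$ for every coupling $\gamma$. This is the claimed gap.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:machines}}\label{ssec:proof-machines}

\begin{proof}[Proof of Lemma~\ref{lem:ca}]
We may assume that $\CM$ has one tape, starts at position $0$, never moves to the left of $0$, and makes at least one step. Let $\kappa_s(j)$ be the content of position $j$ after $s$ steps, including the state if the head is there. Writing $\square$ for a blank without the head, we have $\kappa_s(j)=\square$ unless $0\le j\le s$. There is a local rule $G$ with
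\[
\kappa_{s+1}(j)=G\big(\kappa_s(j-1),\kappa_s(j),\kappa_s(j+1)\big).
\]

\emph{Step 1: flags.} Besides its permanent letter $w_i$, cell $i$ stores two moving letters and a flag. Initially both moving letters equal $w_i$ and the flag is on. The moving letters travel in opposite directions, so that at time $t$ cell $i$ holds $w_{i-t}$ and $w_{i+t}$. The flag is switched off permanently as soon as they differ. Thus the flag of cell $i$ stays on forever if and only if $i$ is a center.

\emph{Step 2: runs.} Each cell also has a work register, which is initially empty. An occupied register holds a tape content and possibly some marks. The occupied cells will form disjoint intervals, called \emph{runs}. The first cell of a run has a left mark, its last cell has either a grow mark or a shrink mark, and there are no other marks. The following updates are applied simultaneously.
\begin{enumerate}[label=(R\arabic*)]
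\item A cell with a shrink mark becomes empty. Unless it has the left mark, it passes the shrink mark to its left neighbor.
\item Every other occupied cell updates its content by $G$, reading $\square$ in place of any neighbor outside its run.
\item Suppose that a cell with content $\kappa$ has a grow mark. If its right neighbor is empty, that neighbor joins the run with content $G(\kappa,\square,\square)$ and takes over the grow mark. Otherwise the grow mark turns into a shrink mark.
\item An empty cell whose flag is on, and whose left neighbor has no grow mark, starts a new run. It receives the content $\kappa_0(0)$, a left mark, and a grow mark.
\end{enumerate}
All other empty cells stay empty. The marks tell each cell which neighbors belong to its run, so these updates depend only on a cell and its two neighbors. On triples with inconsistent marks, let $F$ empty the work register. A symbol is an alarm if its work register contains the halting state.

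By induction on time, the runs remain disjoint, and a run that was started at cell $i$ exactly $s$ steps ago has the following form. If it is growing, it occupies the cells $i,\ldots,i+s$. If it is shrinking, it occupies an initial part of them. In both cases, each of its cells $i+j$ has content $\kappa_s(j)$. Indeed, the blanks read at the left end and at a growing right end are the true contents, and a shrinking right end is deleted without being updated. This proves (i).

\emph{Step 3: a run that is not interrupted.} Let $\CM$ halt after $T\ge1$ steps and let $0$ be the unique center. Suppose that no alarm appears. Then no run is still growing at age $T$. Hence every run has at most $T$ cells and disappears within $2T$ steps of its start. The flags of the cells $i$ with $0<|i|\le2T$ are eventually off, so the runs started at these cells eventually cease to exist. Runs started at cells with $|i|>2T$ never meet the cells $-1,\ldots,2T$. From some time on, these cells can therefore be occupied only by runs started at $0$. At some later time cell $0$ is empty, and so are the cells $-1,\ldots,2T$. Its flag is on, so it starts a new run. Nothing obstructs this run up to age $T$, which is a contradiction. This proves (ii).
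\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:turing}]
\emph{Step 1: the rotation.} For $z\in[1,2)$, let $\rho(z):=\frac32$ if $z<\frac43$ and $\rho(z):=\frac34$ otherwise, and put $U(z):=\rho(z)z$. In the coordinate $\log_2z$, the bijection $U$ is the rotation of $\R/\Z$ by the irrational number $\theta:=\log_2\frac32$. Start the automaton from the word $w(z):=(\rho(U^iz))_{i\in\Z}$, and let $\chi_t(z)$ be the symbol in cell $0$ at time $t$. Then cell $i$ holds $\chi_t(U^iz)$, the letter of $\chi_t(z)$ is $\rho(z)$, and
\begin{align}
\chi_{t+1}(z)=F\big(\chi_t(U^{-1}z),\chi_t(z),\chi_t(Uz)\big).
\label{eqn:chi}
\end{align}
Each $\chi_t$ is piece-wise constant with finitely many rational break points.

Let $z_0:=2/\sqrt3$. Its orbit consists of irrational numbers. The point $\log_2z_0$ is the midpoint of the arc $[0,\log_2\frac43)$ on which $\rho=\frac32$. Reflection about this midpoint shows that $0$ is a center of $w(z_0)$. A second center $i$ would make $w(z_0)$ periodic with period $2|i|$. This is impossible, since the rotation by $2i\theta$ has dense orbits. Lemma~\ref{lem:ca} therefore gives the following alternative. If $\CM$ does not halt, then $\chi_t(z)$ is never an alarm. If $\CM$ halts, then for some $t\ge1$ the symbol $\chi_t$ is an alarm at an irrational point, and hence on an interval.

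\emph{Step 2: the sets that carry the computation.} For $a\in\Sigma$, $\tau\in\Sigma^3$, and $t\ge0$, define
\begin{align*}
P_a^t&:=\big\{K^{-t}z:\ z\in[1,2),\ \chi_t(z)=a\big\},&P_a&:=\textstyle\bigcup_tP_a^t,\\
Q_\tau^t&:=\big\{K^{-t}z:\ z\in[1,2),\ (\chi_t(U^{-1}z),\chi_t(z),\chi_t(Uz))=\tau\big\},&Q_\tau&:=\textstyle\bigcup_tQ_\tau^t.
\end{align*}
Since $K\ge2$, a number has at most one representation $K^{-t}z$ with $z\in[1,2)$. The supply at the site $a$ has density $M$ on $P_a^0$ and vanishes elsewhere. By \eqref{eqn:chi},
\begin{align}
P_a^{t+1}\ \text{is the disjoint union of the sets}\ K^{-1}Q_\tau^t\ \text{with}\ F(\tau)=a.
\label{eqn:next}
\end{align}
Furthermore, for $\tau=(a,b,c)$,
\begin{align}
Q_\tau=(\rho_aP_a)\cap P_b\cap(\rho_b^{-1}P_c).
\label{eqn:and}
\end{align}
The inclusion ``$\subseteq$'' follows from $U(z)=\rho(z)z$. For the converse, let $x=K^{-t}z$ belong to the right-hand side, so that $\chi_t(z)=b$. Then $\rho_bx=K^{-t}Uz\in P_c$, and hence $\chi_t(Uz)=c$. Also $x=\rho_aK^{-t'}z'$ for some $t',z'$ with $\chi_{t'}(z')=a$. Since $\rho_az'=Uz'$, uniqueness of the representation gives $t'=t$ and $z'=U^{-1}z$. This proves \eqref{eqn:and}.

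\emph{Step 3: the non-halting case.} Let every arc leaving the symbol site $a$ carry $\lambda_{P_a}$, and let the output arc of $\tau$ carry $\frac12\lambda_{Q_\tau}$. If $\tau$ has no output arc, then $Q_\tau$ is empty by Step~1. By \eqref{eqn:next} and $K/2=M$, the supply and the inflow at the site $a$ add up to $M\lambda_{P_a}$, which equals the outflow. The inflow at the site $\tau=(a,b,c)$ has density
\[
\rho_a^{-1}\mathbf 1_{\rho_aP_a}+\mathbf 1_{P_b}+\rho_b\mathbf 1_{\rho_b^{-1}P_c}.
\]
By \eqref{eqn:and}, this equals $S_\tau$ on $Q_\tau$, where the output arc removes $\frac12$. Outside $Q_\tau$, at least one of the three terms vanishes, so the density is at most $S_\tau-\frac23$. In both cases the remainder lies between $0$ and the leak capacity. We have found a drainage.

\emph{Step 4: the halting case.} Suppose that a drainage exists. We show by induction on $t$ that the supply and the inflow at each symbol site $a$ have total density at least $M$ almost everywhere on $P_a^t$. This holds for $t=0$. Assume that it holds for $t$. A symbol site has no leak and has $M$ outgoing arcs of unit density, so all these arcs are saturated almost everywhere on $P_a^t$. The inflow at each triple site $\tau$ therefore has density $S_\tau$ almost everywhere on $Q_\tau^t$. This exceeds the leak capacity by $\frac12$. Consequently,
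\begin{align}
\text{if $\lambda(Q_\tau^t)>0$, then the output arc of $\tau$ exists and is saturated a.e.\ on $Q_\tau^t$.}
\label{eqn:forced}
\end{align}
Together with \eqref{eqn:next}, this gives the assertion for $t+1$. So \eqref{eqn:forced} holds for all $t$. However, by Step~1, some $Q_\tau^t$ for which $F(\tau)$ is an alarm has positive measure. This triple has no output arc, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
By Minsky's theorem \cite[Chapter~14]{Min67}, we can compute a deterministic two-counter machine that halts from zero counters if and only if $\CM$ halts. Each non-halting state has one instruction. It either increments a counter, or it tests a counter for zero and decrements it if it is positive. We may assume that an increment instruction is present and that the computation never repeats a configuration. To arrange this, add a third counter that is incremented after every step, and apply Minsky's encoding of several counters into two.

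\emph{Step 1: counters as angles.} Identify $\R^2$ with $\mathbb{C}$. The number $\omega:=(3+4\mathrm{i})/5$ has modulus $1$. It is not a root of unity, since it is not an algebraic integer. Put
\[
Z:=\{z:\operatorname{Re}z>1\},\qquad Z_0:=(1,\tfrac32)\times(-1,1)\subset Z,\qquad N(z):=\inf\{n\ge1:\omega^nz\in Z\}.
\]
For a base point $z\in Z_0$, we represent a counter value $0\le n<N(z)$ by the point $\omega^nz$, whose modulus is less than $2$. This representation has three properties.
\begin{enumerate}[label=(\alph*)]
\item The point $\omega^nz$ lies in $Z$ if and only if $n=0$.
\item The point determines $z$ and $n$. Indeed, if $\omega^nz=\omega^{n'}z'$ with $n\ge n'$, then $\omega^{n-n'}z=z'\in Z$, so $n=n'$.
\item We have $N(z)\to\infty$ as $z\to1$, because $\operatorname{Re}\omega^n<1$ for all $n\ge1$.
\end{enumerate}

\emph{Step 2: the network.} Take a site $[-3,3]^4\subset\mathbb{C}^2$ for each state. All capacities below have density $1$ on the indicated part of $[-2,2]^4$.
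\begin{itemize}
\item If the state increments counter $i$, then the part where $\omega z_i\in Z$ is a leak. On the remaining part, an arc multiplies $z_i$ by $\omega$ and leads to the next state.
\item If the state tests counter $i$, then on the part where $z_i\in Z$ an arc leads to the zero branch without changing the point. On the remaining part, an arc multiplies $z_i$ by $\omega^{-1}$ and leads to the other branch.
\item The halting state has no outgoing arc and no leak.
\end{itemize}
The supply is $\lambda_X$, where $X$ is the set $Z_0\times Z_0$ in the site of the initial state. Let $D_e$ be the domain of the arc $e$, and let $Y$ be the union of the leaks. These sets are pair-wise disjoint, so each point of $X$ has a unique trajectory along the arcs. By (a), the trajectory of $(z_1,z_2)$ represents the computation faithfully until some counter $i$ is about to reach $N(z_i)$. At that moment it ends in $Y$.

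Suppose that the machine does not halt, and let $V$ be the union of all trajectories. By (b), and since no configuration repeats, each point of $V$ is visited by exactly one trajectory, and only once. Thus $V$ is the disjoint union of $X$ and the sets $\phi_e(V\cap D_e)$. It is also the disjoint union of $V\cap Y$ and the sets $V\cap D_e$. Every $\phi_e$ preserves $\lambda$. Hence $\xi_e:=\lambda_{V\cap D_e}$ is a drainage, with $\zeta=\lambda_{V\cap Y}$.

Suppose that the machine halts. By (c), the trajectories of all points of $X$ close enough to $(1,1)$ reach the halting state without meeting $Y$. Their union satisfies the assumptions of Lemma~\ref{lem:trap}, so the network is not drainable.

\emph{Step 3: rigidity.} Multiplication by $\omega^{\pm1}$ is the composition of the rational reflections $z\mapsto\bar z$ and $z\mapsto\omega^{\pm1}\bar z$. Hence each arc that is not a translation is the composition of two hyperplane reflections of $\R^4$, followed by a translation. Moving the two hyperplanes parallel to themselves changes only the final translation. We can therefore choose them, one arc after another, so that the two intermediate images of $D_e$ are disjoint from each other and from all sets used before. Replace the arc with this chain of three arcs, whose capacities are the successive images of $m_e$. The intermediate sets have no supply, no leak, and no other arcs, so \eqref{eqn:drainage} forces the chain to pass on its flow unchanged. The new network is rigid, and it is drainable if and only if the old one is.
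\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boca}]
Take a site $[0,b+1]$ for each location, placed by an integer translation. Represent the counter value $c$ by the interval $(c,c+1)$. For each transition, introduce an arc whose map is the corresponding integer translation. Its capacity has density $1$ on the intervals of the values for which the transition is allowed. These values are consecutive, so the network has polynomial size. Put a supply of density $1$ on the initial configuration and a leak of density $1$ on the target. Then $H\le2+6m(b+1)$.

If the target is reachable, then sending density $1$ along a path without repeated configurations gives a drainage. Otherwise, the union of the intervals of all reachable configurations satisfies the assumptions of Lemma~\ref{lem:trap}, and the network is not drainable.
\end{proof}

\end{document}
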